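\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\LARGE A Short Proof of the Stability Criterion\\[4pt] for Polytopic Polynomial Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent{Abstract:}
This paper gives a short proof of a theorem of Wang, Wang and Yu. Let the entries of a square matrix vary independently in polytopes of polynomials, let its determinant have constant degree, and let $D$ be a simply-connected region. Then the family is $D$-stable if and only if every member with one edge entry in each row and column, and vertex entries elsewhere, is $D$-stable. The proof examines a single matrix of largest norm. It uses neither induction nor the Edge Theorem.

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial of fixed degree from four of its members. For an arbitrary polytope of polynomials of fixed degree and a simply-connected stability region, the corresponding result is the Edge Theorem of Bartlett, Hollot and Huang \cite{Bart}: only the edges need to be tested. Such reductions can fail once the coefficients depend multilinearly on the parameters \cite{Ack}.

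The determinant of a matrix with uncertain entries is multilinear, but of a special kind. Kokame and Mori \cite{Mori} found a Hurwitz criterion for interval polynomial matrices. Wang, Wang and Yu \cite{WWY} treated polytopic entries and simply-connected regions $D$. Assuming that the determinant has constant degree, they showed that it is enough to test the matrices with one edge entry in each row and column and vertex entries elsewhere. Their proof applies the Edge Theorem to one column after another, and then applies it again to rows that contain several edge entries. The later proofs in \cite{WWZY} and \cite[Lemma 3]{WWWY} have the same two stages. The shortest one known to us is that of \cite{WWZY}, which derives a column lemma and a row lemma from the Edge Theorem and iterates them.

This paper proves the theorem of \cite{WWY} in one step. Given a boundary point $z$ of the set of all roots of the family, we take a member of largest norm having $z$ as a root, and show that it already belongs to the test set. Both stages of the iteration disappear. So does the appeal to the Edge Theorem, which comes out as the case of $1\times1$ matrices. The criterion of \cite{WWY} for real interval matrices of constant determinantal degree follows as a corollary.

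The ingredients have earlier sources. Passing to the boundary of the root set, and asking whether a real $2\times2$ linear system is singular there, are ideas from the classical proof of the Edge Theorem (\cite{Bart}; see also \cite[Chapter 6]{Bhat}), where a root is carried down through faces of decreasing dimension. The use of linearity of the determinant in rows as well as in columns is taken from \cite{WWY}. Maximizing a Euclidean norm is a standard way to find an extreme point. Our contribution is to make this choice once, in the whole matrix family, so that it replaces the descent through faces and settles all rows and columns together.

\section{Preliminaries}

Polynomials may have real or complex coefficients unless stated otherwise. Polynomial matrices of a given size and bounded degree form a finite-dimensional real vector space, and $\|A\|$ denotes the Euclidean norm of the list of all coefficients of all entries of $A$.

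\medskip\noindent
{\bf Definition 1}\quad A polytopic polynomial matrix family is a set
\begin{equation}\label{family}
{\cal A}=\{(p_{ij})_{n\times n}:\ p_{ij}\in{\cal P}_{ij}\},\qquad
{\cal P}_{ij}={\rm conv}\{p_{ij}^1,\dots,p_{ij}^m\},
\end{equation}
where the $p_{ij}^k$ are given polynomials. It has {\em constant degree} if there is an integer $N\ge0$ with $\deg\det A=N$ for all $A\in{\cal A}$.

\medskip\noindent
{\bf Definition 2}\quad Let $K_{ij}$ be the set of vertices of ${\cal P}_{ij}$, and let $E_{ij}$ be the union of its vertices and edges. Each $p\in{\cal P}_{ij}$ lies in the relative interior of exactly one face, possibly ${\cal P}_{ij}$ itself. Write $d_{ij}(p)$ for the dimension of this face.

\medskip
Thus $p\in K_{ij}$ means $d_{ij}(p)=0$, and $p\in E_{ij}$ means $d_{ij}(p)\le1$. Also, $p+x\in{\cal P}_{ij}$ for all small $x$ in a real linear space of dimension $d_{ij}(p)$, namely the space parallel to the face.

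\medskip\noindent
{\bf Definition 3}\quad A {\em root} of a polynomial matrix $A$ is a number $s\in\mathbb C$ with $\det A(s)=0$. For $D\subset\mathbb C$, a set of polynomial matrices is {\em $D$-stable} if all roots of all its members lie in $D$. Hurwitz stability is the case $D=\{{\rm Re}\,s<0\}$.

\medskip
A region $D\subset\mathbb C$ is simply connected if and only if its complement $\widehat{\mathbb C}\setminus D$ in the Riemann sphere is connected \cite[Theorem 13.11]{Rudin}. This is the only property of $D$ needed for Theorem 1.

\medskip\noindent
{\bf Definition 4}\quad The test set $\epsilon_{\cal A}$ consists of the matrices $(p_{ij})\in{\cal A}$ for which there is a permutation $\sigma$ of $\{1,\dots,n\}$ with
\[
p_{ij}\in E_{ij}\quad\mbox{if } j=\sigma(i),\qquad
p_{ij}\in K_{ij}\quad\mbox{if } j\ne\sigma(i).
\]

In \cite{WWY}, all the generators $p_{ij}^k$ count as vertices and all segments between them count as edges. The resulting test set lies between $\epsilon_{\cal A}$ and ${\cal A}$, so Theorem 1 below contains Theorem 1 of \cite{WWY}.

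\section{Main Results}

\subsection{Polytopic Polynomial Matrices}

\noindent
{\bf Theorem 1}\quad Let the family ${\cal A}$ in (\ref{family}) have constant degree, and let $D$ be a simply-connected region. Then ${\cal A}$ is $D$-stable if and only if $\epsilon_{\cal A}$ is $D$-stable.

\medskip\noindent
Proof: Since $\epsilon_{\cal A}\subset{\cal A}$, only sufficiency needs proof. Let $Z$ be the set of all roots of members of ${\cal A}$. It is closed, because ${\cal A}$ is compact. It is bounded, because on ${\cal A}$ the coefficients of $\det A$ are bounded and the leading one stays away from zero.

Fix $z\in\partial Z$. Among the members of ${\cal A}$ having $z$ as a root, which form a nonempty compact set, choose $A=(p_{ij})$ with $\|A\|$ largest. We claim that $A\in\epsilon_{\cal A}$.

Suppose not. Then the numbers $d_{ij}(p_{ij})$ add up to at least $2$ along some row or column. (Otherwise the non-vertex entries would lie on edges, in distinct rows and distinct columns, and their positions would extend to a permutation.) Hence there is a two-dimensional real space $V$ of polynomial matrices, all vanishing outside that row or column, such that $A+X\in{\cal A}$ for all small $X\in V$. The determinant is linear in that row or column, so
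\begin{equation}\label{affine}
\det(A+X)(s)=\det A(s)+L_s(X)\qquad(X\in V),
\end{equation}
where $L_s:V\to\mathbb C$ is real-linear and depends continuously on $s$. Both $V$ and $\mathbb C$ have real dimension two, so there are two cases.

\begin{itemize}
\item {\em $L_z$ has a nonzero kernel.} Take a small $X\ne0$ in the kernel. Then $A+X$ and $A-X$ belong to ${\cal A}$ and have $z$ as a root. One of them has larger norm than $A$, since $\|A+X\|^2+\|A-X\|^2=2\|A\|^2+2\|X\|^2$. This contradicts the choice of $A$.

\item {\em $L_z$ is invertible.} Then $L_s$ is invertible for $s$ near $z$, and $X_s=-L_s^{-1}(\det A(s))$ tends to $0$ as $s\to z$. So for every $s$ near $z$ the matrix $A+X_s$ belongs to ${\cal A}$, and by (\ref{affine}) it has $s$ as a root. This contradicts $z\in\partial Z$.
\end{itemize}

The claim follows. If $\epsilon_{\cal A}$ is $D$-stable, we therefore have $\partial Z\subset D$. The connected set $\widehat{\mathbb C}\setminus D$ then misses the boundary of the compact set $Z$, and it contains the point $\infty\notin Z$. Hence it misses $Z$, that is, $Z\subset D$. \hfill$\Box$

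\medskip\noindent
{\bf Remark 1}\quad Suppose that all coefficients are real and that every component of $\mathbb C\setminus D$ meets the real axis, as for the open left half plane and the open unit disc. Then the degree hypothesis can be dropped. Indeed, it served only to bound $Z$, so stability of $\epsilon_{\cal A}$ still gives $\partial Z\subset D$. It also gives $Z\cap\mathbb R\subset D$: at a real $z\in Z$ the map $L_z$ is real-valued, so only the first case can occur, and the claim holds for this $z$ too. Each component of $\mathbb C\setminus D$ thus misses $\partial Z$ and contains a real point outside $Z$, so it misses $Z$. For scalar polynomials, an edge theorem allowing the degree to drop was given by Sideris and Barmish \cite{Sid}.

\subsection{Interval Polynomial Matrices}

For a real interval polynomial ${\cal F}=\{\sum_{k=0}^r q_ks^k:\ \underline q_k\le q_k\le\overline q_k\}$, put
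\[
\begin{array}{ll}
g_1=\underline q_0+\overline q_2s^2+\underline q_4s^4+\cdots,\quad&
h_1=\underline q_1s+\overline q_3s^3+\underline q_5s^5+\cdots,\\[3pt]
g_2=\overline q_0+\underline q_2s^2+\overline q_4s^4+\cdots,&
h_2=\overline q_1s+\underline q_3s^3+\overline q_5s^5+\cdots.
\end{array}
\]
The sum of segments $Q_{\cal F}=[g_1,g_2]+[h_1,h_2]$ is a rectangle, possibly degenerate, contained in ${\cal F}$. Its corners $g_a+h_b$ are the four Kharitonov polynomials, and its sides are the four Kharitonov edges.

Let ${\cal B}$ be a family of the form (\ref{family}) whose entries range over real interval polynomials ${\cal F}_{ij}$. Let ${\cal Q}\subset{\cal B}$ be the family whose entries range over the rectangles $Q_{{\cal F}_{ij}}$. Then $\epsilon_{\cal Q}$ consists of the matrices with one entry on a Kharitonov edge in each row and column, and Kharitonov polynomials elsewhere. This is the test set in Theorem 2 of \cite{WWY}, which we now recover.

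\medskip\noindent
{\bf Theorem 2}\quad Let the real interval family ${\cal B}$ have constant degree. Then ${\cal B}$ is Hurwitz stable if and only if $\epsilon_{\cal Q}$ is Hurwitz stable.

\medskip\noindent
Proof: Since $\epsilon_{\cal Q}\subset{\cal B}$, again only sufficiency needs proof. If $\epsilon_{\cal Q}$ is Hurwitz stable, so is ${\cal Q}$, by Theorem 1.

Let $z$ be purely imaginary or zero, and let $f\in{\cal F}$ have even part $g$ and odd part $h$. As $z^2\le0$, termwise comparison shows that $g(z)$ lies on the segment $[g_1(z),g_2(z)]$ and $h(z)$ on the segment $[h_1(z),h_2(z)]$. So some member of $Q_{\cal F}$ takes the value $f(z)$ at $z$. Applying this to each entry, we see that every member of ${\cal B}$ agrees at $z$ with a member of ${\cal Q}$. Hence no member of ${\cal B}$ has a root on the imaginary axis.

Now join any member of the convex set ${\cal B}$ to a member of ${\cal Q}$ by a segment. Along it the degree of the determinant is constant, so the roots move continuously. They never meet the imaginary axis, and at one end they lie in the open left half plane. They therefore lie there at the other end too. \hfill$\Box$

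\medskip\noindent
{\bf Remark 2}\quad The description of the values of ${\cal F}$ on the imaginary axis is Dasgupta's rectangle \cite{Das}, and the final continuity argument is the usual zero exclusion principle. With Theorem 1, they take the place of the Generalized Kharitonov Theorem used in \cite{WWY}.

\end{document}
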